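# Three Samples per Dirac: Sharp Thresholds for FRI with Irregular Time Samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—A periodic stream of $K$ Diracs has $2K$ degrees of freedom and can be recovered from $2K+1$ uniform low-pass samples. For irregular samples of an ideal low-pass filter, existing reconstruction guarantees ask for at least as many samples as the bandwidth. We show that the correct requirement is three samples per Dirac, whatever the bandwidth. A non-iterative algorithm recovers any given stream from $3K$ generic samples. With $(3+\varepsilon)K$ random samples, its noise amplification is polynomial in $K$ and in the Vandermonde condition number of the stream, and independent of the bandwidth. The constant 3 is optimal: with fewer samples, no estimator is stable uniformly in the bandwidth, and we find the exact power law followed by the tolerable noise. The threshold is also computational. At very large bandwidths, $3K$ noisy samples are decoded in polynomial time, while $3K-1$ samples still determine the locations but are as hard to decode as learning with errors. Finally, at large bandwidth, recovering all streams from one sampling set takes exactly $4K$ samples.**

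## I. Introduction

A sampling theorem ties the number of measurements to the number of degrees of freedom of a signal. For bandlimited signals this link survives when the samples leave the uniform grid, since the critical density for irregular sampling is still the Nyquist rate [1].

The *finite rate of innovation (FRI)* framework [2] extends sampling theory to sparse signals, whose prototype is the periodic *stream of Diracs*

$$x(t)=\sum_{i\in\mathbb Z}\sum_{k=1}^K x_k\,\delta(t-t_k-i). \tag{1}$$

This signal has $2K$ parameters, and $2K+1$ uniform samples of a low-pass version suffice to compute them [2], [3]. It is natural to expect the rate of innovation to govern irregular sampling too.

Irregular samples were addressed by Pan *et al.* [4] through *generalised FRI*, and by Simeoni *et al.* [5] through *Cadzow plug-and-play gradient descent (CPGD)*. Both estimate the $N$ Fourier coefficients in the passband from $L$ samples by non convex optimisation. The algorithm of [4] and the convergence analysis of CPGD require an injective forward matrix, hence $L\ge N$. Yet in the experiments of [5], CPGD performs best when this matrix is numerically singular, and it still converges when $L<N$. These observations leave open how many irregular samples a Dirac stream really needs.

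Other results do not answer this question. Wei *et al.* [6] recover $K$ Diracs from $2K$ irregular samples, but with a specially chosen hyperbolic secant kernel. Michaeli and Eldar [7] treat general samplers under the hypothesis that they are stable. Tang *et al.* [8] observe random Fourier coefficients of well separated Diracs, and their sample count grows with $N$.

In this paper we answer the question for the ideal low-pass filter. The critical number is $3K$, one and a half times the number of innovations.

| Samples $L$ | Result | Theorem |
|---|---|---|
| $2K+1$ | Generic noiseless samples determine a given stream. | 1 |
| $2K<L<3K$ | Stability is lost as $N$ grows. Accuracy $1/N$ requires noise of order at most $N^{-K/(L-2K)}$. | 3, 4 |
| $3K-1$ | At very large $N$, recovery is possible but cryptographically hard. | 5 |
| $3K$ | Linear algebra and root finding recover a given stream. | 1 |
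| $(3+\varepsilon)K$ | This recovery is polynomially stable, uniformly in $N$. | 2 |
| $4K$ | One generic sampling set recovers all streams. | 1 |

Several ingredients have precedents. Clearing a denominator to linearise a rational fit goes back to Levy [9], and was used on uniform grids in [2], [10], [11]. The count $2K+1$ follows from a standard dimension argument [12]. Our lower bounds are related to the carrier ambiguity of time-delay estimation [13]. The hardness proof uses the exchange of dimension for modulus from [14], and follows [15] in basing an estimation problem on lattices. To our knowledge, the thresholds $3K$ and $4K$, the stability theorem and the three converses are new.

The paper has the following structure:

- Section II fixes the sampling model and the notion of conditioning.
- Section III presents the algorithm and its guarantees.
- Section IV shows that three samples per Dirac are necessary, and Section V concludes.

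The main proofs are in Appendices A to F.

## II. Preliminaries

The letter $c$ denotes positive absolute constants. The letter $C$ denotes constants depending only on a failure probability $\delta$ and, where it appears, on $\varepsilon$. Both may change from line to line. For a polynomial, $\|\cdot\|_2$ is the Euclidean norm of its coefficients and $\|\cdot\|_\infty$ is its maximum modulus on the unit circle.

### A. Irregular Time Sampling

In (1), the amplitudes $x_k$ are real and nonzero and the locations $t_k\in[0,1)$ are distinct. The bandwidth is $N=2M+1\ge 2K+1$. As in [5, Eq. (40)], the filter has unit gain in its passband, and we observe

$$y_l=f(\theta_l)+n_l,\qquad f(\theta)=\sum_{k=1}^K x_k\frac{\sin\pi N(\theta-t_k)}{\sin\pi(\theta-t_k)}, \tag{2}$$

at known times $\theta_1,\dots,\theta_L$, with noise $\boldsymbol n$. The *error* of an estimate is the largest circular distance between a true and an estimated location, under the best matching.

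Put $z=e^{j2\pi\theta}$, $u_k=e^{j2\pi t_k}$, $\omega_k=u_k^N$ and $\gamma_k=x_ku_k^{-M}$. Then

$$z^Mf(\theta)=p(z,z^N),\qquad p(z,w):=\sum_{k=1}^K\gamma_k\frac{w-\omega_k}{z-u_k}. \tag{3}$$

We write $z_l=e^{j2\pi\theta_l}$ and $w_l=z_l^N$.

### B. Conditioning of a Dirac Stream

Let $g(z)=\prod_k(z-u_k)$, and let $\ell_k(z)=g(z)/((z-u_k)g'(u_k))$ be the Lagrange polynomials. Define

$$\Lambda:=\max\{2,\ K,\ \|\ell_1\|_\infty,\dots,\|\ell_K\|_\infty\}. \tag{4}$$

The coefficients of the $\ell_k$ form the inverse of the $K\times K$ Vandermonde matrix of the $u_k$. Up to factors polynomial in $K$, $\Lambda$ is therefore the condition number of that matrix. It does not depend on $N$.

*Lemma 1:* For $i\ne k$ and $z\in\mathbb C$,

$$\begin{gathered}|g'(u_k)|\ge\Lambda^{-1},\qquad \|g\|_\infty\le\Lambda^3,\qquad \|g/(z-u_k)\|_\infty\le\Lambda^4,\\ |u_i-u_k|\ge\Lambda^{-2},\qquad |g(z)|\ge\Lambda^{-2}\min_k|z-u_k|.\end{gathered} \tag{5}$$

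*Proof:* The leading coefficient of $\ell_k$ is $1/g'(u_k)$, which gives the first bound. Hadamard's inequality gives $\prod_k|g'(u_k)|\le K^K$. Some $|g'(u_k)|$ is thus at most $K$, so $\|g\|_\infty\le2K\Lambda$. The next two bounds follow from Bernstein's inequality applied to $g$ and to $\ell_k$. The last follows from $1/g(z)=\sum_k1/(g'(u_k)(z-u_k))$. ■

Our lower bounds hold even for very benign streams. In the *slotted model*, $K\ge2$ and the following variables are independent:

- $t_k$ is uniform on the slot $[(k-1)/K,\ (k-\tfrac12)/K)$ and $x_k$ is uniform on $[1,2]$;
- $\theta_l$ is uniform on $[0,1)$ and $n_l\sim\mathcal N(0,\sigma^2)$.

*Lemma 2:* For $1\le d\le K$, let $S_d=\{\lceil iK/d\rceil:1\le i\le d\}$. In the slotted model, the substream indexed by $S_d$ has $\Lambda\le K^c$. In particular, so does the whole stream.

*Proof:* The number of its locations in $[0,t)$ differs from $dt$ by at most 3. For $|z|=1$, the function $\max\{\log|z-e^{j2\pi t}|,-\log K\}$ has variation $O(\log K)$ and mean in $[0,c/K]$. Integration by parts (Koksma's inequality) shows that its sum over the locations is $O(\log K)$. The $u_k$ are at least $1/K$ apart. Hence the numerator of each Lagrange polynomial is at most $K^c$ and its denominator is at least $K^{-c}$. ■

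## III. Annihilation From Irregular Samples

### A. The Annihilating Equation

By (3), $g(z)p(z,w)=wa(z)+b(z)$ for two polynomials of degree less than $K$. In the absence of noise, $h=g$ therefore solves

$$y_lz_l^Mh(z_l)-w_la(z_l)-b(z_l)=0,\qquad l=1,\dots,L. \tag{6}$$

This system is linear in $(h,a,b)$ and has $3K+1$ unknowns, regardless of $N$.

**Algorithm 1:** Irregular Annihilation.

**Require:** $K$, $N$, $(\theta_l,y_l)_{l\le L}$
1. Minimise the Euclidean norm of the left-hand side of (6), subject to $\deg h\le K$, $\|h\|_2=1$ and $\deg a,\deg b<K$.
2. Compute the roots $\zeta_k$ of $h$, completing the list arbitrarily if $\deg h<K$.
3. **Return** $\hat t_k=\arg(\zeta_k)/2\pi$.

The first step is an orthogonal projection followed by a singular value decomposition. The bandwidth enters only through the powers $z_l^M$ and $z_l^N$, which cost $O(L\log N)$ multiplications.

The analysis rests on the row vector

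$$\boldsymbol q(z,w):=\left[\frac1{z-u_k},\ \frac w{z-u_k},\ \frac{w-\omega_k}{(z-u_k)^2}\right]_{k=1,\dots,K} \tag{7}$$

and on the $L\times3K$ matrix $\boldsymbol Q$ with rows $\boldsymbol q_l=\boldsymbol q(z_l,w_l)$. Write $h/g=h_K+\sum_k\mu_k/(z-u_k)$. Partial fractions give

$$\frac{h(z)p(z,w)-wa(z)-b(z)}{g(z)}=\boldsymbol q(z,w)\,\boldsymbol v \tag{8}$$

for a vector $\boldsymbol v\in\mathbb C^{3K}$ whose $k$-th block has third entry $\gamma_k\mu_k$.

### B. Exact Reconstruction

Call a set $\Theta=\{\theta_1<\dots<\theta_L\}$ *unisolvent* if no nonzero polynomial $z^NA(z)+B(z)$ with $\deg A,\deg B<2K$ vanishes at all the $z_l$. Define its *folded length* as

$$V(\Theta):=\sum_{l=1}^L\operatorname{dist}\big(N(\theta_{l+1}-\theta_l),\mathbb Z\big),\qquad\theta_{L+1}:=\theta_1+1. \tag{9}$$

*Theorem 1 (Noiseless Sampling):* Let $\boldsymbol n=0$.

1) Fix a stream and let $L\ge2K+1$. For almost every $\Theta$, no other stream of at most $K$ Diracs has the same samples.
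2) Fix a stream and let $L\ge3K$. For almost every $\Theta$, Algorithm 1 returns its locations, and $x_k=u_k^Ma(u_k)/h'(u_k)$.
3) If $\Theta$ is unisolvent, both conclusions hold for every stream. This is the case for almost every $\Theta$ with $L\ge4K$, and for every $\Theta$ with $V(\Theta)>2K-1$.
4) Let $N\ge L+4K$. If $\Theta$ is not unisolvent, in particular if $L<4K$, then two distinct streams of at most $K$ Diracs have the same samples.

*Proof:* See Appendix A. ■

*Remark (Folded Length):* If all gaps are at most $1/(2N)$, then $V(\Theta)=N$. If the samples lie on the grid $\mathbb Z/N$, then $V(\Theta)=0$, and Diracs at the unused grid points are invisible. Irregularity is thus what allows a sparse sampling set to see every stream.

### C. Stable Reconstruction

Let $s_{\min}$ denote the smallest singular value, and put $\Delta=\min_{k,l}|z_l-u_k|$ and $x_{\min}=\min_k|x_k|$.

*Proposition 1:* If $\Delta>0$ and $\boldsymbol Q$ has full column rank, then every minimiser in Algorithm 1 satisfies

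$$\text{error}\le\frac{\Lambda^{13}\,\|\boldsymbol n\|_2}{\Delta\ s_{\min}(\boldsymbol Q)\ x_{\min}}. \tag{10}$$

The bound remains valid when the $w_l$ and $\omega_k$ are arbitrary unimodular numbers and the data $y_lz_l^M$ are replaced by $p(z_l,w_l)+n_l$.

*Proof:* See Appendix B. ■

The difficulty is to bound $s_{\min}(\boldsymbol Q)$. The matrix is nearly square, its rows are heavy-tailed, and random sampling leaves long gaps. Our main result overcomes this with arbitrarily little oversampling.

*Theorem 2 (Bandwidth-Independent Stability):* For $\varepsilon,\delta\in(0,1)$ there is $C=C(\varepsilon,\delta)$ with the following property. Take any $K$, any stream of $K$ Diracs and any $N\ge2K+1$. Draw $L=\lceil(3+\varepsilon)K\rceil$ independent uniform sampling times. With probability at least $1-\delta$, we have $s_{\min}(\boldsymbol Q)\ge\Lambda^{-C}$, and for all noise vectors simultaneously Algorithm 1 satisfies

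$$\text{error}\le\Lambda^{C}\,\frac{\|\boldsymbol n\|_2}{x_{\min}}. \tag{11}$$

*Proof:* See Appendix C. ■

*Remark (Role of the Forward Matrix):* The conditioning of the $L\times N$ forward matrix of [4], [5] plays no part in (11), and that matrix may have a huge nullspace. For slotted streams the amplification is $K^C$. For clustered streams, $\Lambda$ itself can be exponentially large in $K$.

## IV. Optimality of Three Samples per Dirac

### A. The Third Degree of Freedom

A location enters (2) twice: slowly through the denominator, and rapidly through the phase of the numerator. To separate these roles, define

$$\Phi_l(\boldsymbol\xi):=\sum_{k=1}^Kx_k\frac{\sin2\pi(\psi_l-\varphi_k)}{\sin\pi(\theta_l-t_k)},\qquad\boldsymbol\xi=(\boldsymbol x,\boldsymbol\varphi,\boldsymbol t)\in\mathbb R^{3K}. \tag{12}$$

This equals $f(\theta_l)$ when $\psi_l\equiv N\theta_l/2$ and $\varphi_k\equiv Nt_k/2$ modulo 1. We call $\boldsymbol\xi$ a *relaxed stream* when $\boldsymbol\varphi$ is left free. Algorithm 1 ignores the link between $\varphi_k$ and $t_k$, and so spends three samples on each Dirac. The next three theorems quantify how hard this link is to exploit.

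*Theorem 3 (Error Floor Below $3K$):* For $\delta\in(0,1)$ there is $C=C(\delta)$ such that the following holds in the slotted model. Let $L<3K$, $0<\sigma\le1$ and

$$\eta:=K^{-CK/(3K-L)}.$$

If $N\ge1/(\sigma\eta)$, then every estimator has error larger than $\eta$ with probability at least $1-\delta$.

*Proof:* See Appendix D. ■

Theorems 2 and 3 form a sharp threshold. With $(3+\varepsilon)K$ samples, the error is at most $K^C\sigma$ at every bandwidth. With $(3-\varepsilon)K$ samples, it exceeds $K^{-C/\varepsilon}$ as soon as $N\ge K^{C/\varepsilon}/\sigma$, however small $\sigma$ is.

### B. The Trade-Off Between Noise and Rate

*Theorem 4 (Exact Noise Exponent):* Fix $K\ge2$ and $L>2K$, and let $N\to\infty$ in the slotted model. Put

$$\sigma_N:=N^{-\max\{1,\ K/(L-2K)\}}.$$

If $\sigma/\sigma_N\to0$, some estimator has error at most $1/N$ with probability tending to one. If $\sigma/\sigma_N\to\infty$, this probability tends to zero for every estimator.

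*Proof:* See Appendix E. ■

With $2K+1$ samples, the noise must therefore be of order at most $N^{-K}$. The exponent improves with each further sample and stops improving exactly at $L=3K$.

### C. A Computational Threshold One Sample Wide

We use the standard *learning with errors (LWE)* assumption. Let $q\ge n^2$ be any prime bounded by a polynomial in $n$. Let $\boldsymbol A$ be uniform in $\mathbb Z_q^{n^2\times n}$, and let $\boldsymbol s,\boldsymbol e$ have independent rounded Gaussian entries of standard deviation $n$. The assumption is that no randomised polynomial-time test distinguishes $(\boldsymbol A,\boldsymbol{As}+\boldsymbol e\bmod q)$ from a uniform pair, with constant advantage for all large $n$. By [16] and [17, Lemma 2], such a test would give a polynomial-time quantum algorithm approximating the shortest vector length of every lattice within a polynomial factor.

*Theorem 5 (Hardness at $3K-1$):* For $\delta\in(0,1)$ there are integers $\nu,\nu'$ such that the following holds in the slotted model with $N=2K^{\nu K}+1$ and $\sigma=K^{-\nu'}/N$.

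1) If $L=3K$ and $K$ is large, Algorithm 1 runs in time polynomial in $K$ and has error at most $N^{-1/2}$ with probability at least $1-\delta$.
2) If $L=3K-1$ and $K$ is large, some estimator achieves the same error with the same probability.
3) If $L=3K-1$ and the LWE assumption holds, no algorithm running in time polynomial in $K$ achieves even error $N^{-1/100}$ with probability $\delta$ for all large $K$.

*Proof:* See Appendix F. ■

*Remark (Scope):* The bandwidth here is far beyond physical values, although the data need only $O(K\log K)$ bits each. The theorem concerns methods whose cost is polynomial in $K$ and $\log N$, as is that of Algorithm 1. It does not exclude methods whose cost is polynomial in $N$.

## V. Conclusion

For irregular samples of an ideal low-pass filter, the critical rate is one and a half times the rate of innovation. Above this rate, a direct method recovers Dirac streams stably at every bandwidth. Below it, no method does. The results rely on the sharp band edges of the ideal filter, and we have not optimised the exponent in (11). The critical rate for filters with smooth transitions remains open, as does the complexity of noiseless decoding between $2K+1$ and $3K-1$ samples.

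## Appendix A
## Proof of Theorem 1

*Part 1.* Since $N\ge2K$, a different stream of at most $K$ Diracs has a different low-pass signal, and the two signals agree at finitely many points. Consider the semialgebraic set of pairs formed by such a competitor and a tuple $(z_l)$ on which the signals agree. Its fibres over the competitors are finite, so it has dimension at most $2K$. Its projection on the $L$-torus is therefore a null set.

*Part 2.* For any $\boldsymbol v$,

$$g(z)^2\,\boldsymbol q(z,z^N)\boldsymbol v=z^NA(z)+B(z),\qquad\deg A,\deg B<2K, \tag{A.1}$$

and the entries of $\boldsymbol v$ are among the partial fraction coefficients of $A/g^2$ and $B/g^2$. As $N\ge2K$, (A.1) vanishes identically only if $\boldsymbol v=0$. The $3K$ entries of $\boldsymbol q(z,z^N)$ are thus independent rational functions, and $\boldsymbol Q$ has full column rank for almost every $\Theta$.

A minimiser has zero residual, so $\boldsymbol v=0$ in (8). Hence $h=h_Kg$ and $a=h\sum_k\gamma_k/(z-u_k)$. This gives the locations and the amplitudes.

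*Part 3.* Put $w=z^N$. The numerator in (8), multiplied by $g$, has the form $z^NA+B$. If it vanishes on a unisolvent set, it is zero, so again $\boldsymbol v=0$. Uniqueness follows in the same way by applying (3) to the difference of two streams and clearing denominators. Almost every set with $L\ge4K$ is unisolvent because the $4K$ monomials involved are distinct.

Now suppose that $\Theta$ is not unisolvent. The space of functions $e^{-j\pi(N+2K-1)\theta}(z^NA+B)$ is closed under conjugation, so a nonzero real member vanishes on $\Theta$. It can be written as

$$E(\theta)=\operatorname{Im}\big(e^{j\pi N\theta}\,e^{-j\pi(2K-1)\theta}A_0(z)\big),\qquad\deg A_0<2K.$$

Up to a constant, $e^{-j\pi(2K-1)\theta}A_0(z)$ is a product of $2K-1$ factors of the form $e^{-j\pi\theta}(z-\zeta)$ or $e^{-j\pi\theta}$. Suppose $m$ of them have $|\zeta|=1$. These have constant argument modulo $\pi$. Over one period, each other factor traces half of an ellipse centred at 0, so its argument has variation $\pi$. Therefore

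$$E(\theta)=\rho(\theta)\sin\pi\big(N\theta+\chi(\theta)\big), \tag{A.2}$$

where, per period, $\rho$ has at most $m$ zeros and the continuous function $\chi$ has variation at most $2K-1-m$.

Delete the zeros of $\rho$ from $\Theta$. Each deletion lowers $V$ by at most 1. At the remaining points $N\theta+\chi(\theta)$ is an integer, so their folded length is at most $2K-1-m$. Hence $V(\Theta)\le2K-1$.

*Part 4.* By (A.2), $E$ has at least $N-2K+1$ zeros per period. Choose $2K$ of them outside $\Theta$, say $t_1,\dots,t_{2K}$. By partial fractions and (3), the function $E(\theta)/\prod_k\sin\pi(\theta-t_k)$ is the low-pass signal of a nonzero stream supported on these points. It is real, so we may replace the amplitudes by their real parts. It vanishes on $\Theta$. Writing this stream as a difference of two streams of at most $K$ Diracs ends the proof. ■

## Appendix B
## Proof of Proposition 1

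A polynomial of degree at most $K$ with unit norm is bounded by $\sqrt{K+1}$ on the circle. Comparison with $g/\|g\|_2$ shows that the minimiser has residual at most $\sqrt{K+1}\|\boldsymbol n\|_2$. Its residual on the noiseless data is then at most $2\sqrt{K+1}\|\boldsymbol n\|_2\le\Lambda^2\|\boldsymbol n\|_2$. By (5) and (8),

$$\mu:=\max_k|\mu_k|\le\frac{\Lambda^4\|\boldsymbol n\|_2}{\Delta\,s_{\min}(\boldsymbol Q)\,x_{\min}}.$$

It remains to show that the error is at most $\Lambda^9\mu$. This is trivial unless $\mu\le\Lambda^{-9}$. In that case

$$1\le\|h\|_\infty\le\Lambda^3|h_K|+\Lambda^5\mu$$

gives $|h_K|\ge\Lambda^{-4}$. Every root of $h$ thus lies within $K\mu/|h_K|\le\Lambda^5\mu$ of some $u_k$. These discs are disjoint by (5). Scaling all the $\mu_k$ continuously to zero shows that each disc holds exactly one root, and the claim follows. The relations $w_l=z_l^N$ and $\omega_k=u_k^N$ were never used. ■

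## Appendix C
## Proof of Theorem 2

We show that every unit vector $\boldsymbol v$ is visible on most of some arc, and that an arc supports only about three degrees of freedom per Dirac. We then reveal the rows one at a time, as in [18], and track a log-determinant, as in [19].

Put $\lambda=\log\Lambda$, $\beta=\varepsilon\delta/32$ and $k_0=\lceil100/\varepsilon\rceil$. Let $m$ be an integer, sufficiently large in terms of $\varepsilon$ and $\delta$. For an arc $I\subset\mathbb R/\mathbb Z$, write $W=K|I|$. A *short arc* is a dyadic arc with $|I|\le1/8$ and $2^{m-2}\lambda\le W\le4^m\lambda$. There are at most $2K$ short arcs. For a suitable absolute constant $c_0$, define

$$b_I=\frac{c_0W}{m\beta}\ \text{ for a short arc},\qquad b_I=\frac{c_04^m\lambda}{\beta}\ \text{ for the whole circle}.$$

Let $\mathcal V_I$ be the set of unit vectors $\boldsymbol v$ such that $|\boldsymbol q(z,z^N)\boldsymbol v|\ge e^{-b_I}$ on a fraction at least $1-\beta$ of $I$.

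*Lemma C.1 (Visibility):* Every unit vector belongs to $\mathcal V_I$, where $I$ is a short arc or the whole circle.

*Proof:* Let $F=z^NA+B$ be as in (A.1). By (5), $\|F\|_\infty\le\Lambda^{11}$. Cauchy's formula on circles of radius $\Lambda^{-3}$ around the $u_k$ bounds the entries of $\boldsymbol v$ by $\Lambda^c(\|A\|_2+\|B\|_2)$. Reversing and conjugating the coefficients of $F$ preserves $|F|$ on the circle and exchanges these two norms. We may thus assume $\|B\|_2\ge\Lambda^{-c}$.

Let $\tau=\min\{1,\lambda/K\}$. The polynomials $z^NA$ and $B$ share no monomial. Parseval's identity on the circle of radius $e^{-\tau}$ therefore gives a point $\zeta=e^{-\tau+j2\pi\theta_0}$ with

$$|F(\zeta)|\ge e^{-2K\tau}\|B\|_2\ge\Lambda^{-c}.$$

This is the step that removes all dependence on $N$.

Set $D(\theta)=11\lambda-\log|F(z)|\ge0$. By (5), $|\boldsymbol q\boldsymbol v|\ge e^{-D}$. Since $\log|F|$ is subharmonic, the Poisson integral of $D$ at $\zeta$ is at most $c\lambda$. Hence

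$$\int_{|\theta-\theta_0|\le1/2}D(\theta)\frac{\tau}{\tau^2+(\theta-\theta_0)^2}\,d\theta\le c\lambda.$$

If $4^m\tau>1/8$, the mean of $D$ over the circle is at most $c4^m\lambda$.

Otherwise $\tau=\lambda/K$. One of the $m$ arcs $J=\theta_0+[2^i\tau,2^{i+1}\tau]$, $m\le i<2m$, then satisfies $\int_JD\le cK|J|^2/m$. It contains a dyadic arc $I$ with $|I|\ge|J|/4$. This arc is short, and the mean of $D$ on it is at most $cW/m$.

In both cases Markov's inequality concludes. ■

*Lemma C.2 (Local Rank):* Let $I$ be a short arc. The rows of $\boldsymbol Q$ with $\theta_l\in I$ form a matrix within Frobenius distance $e^{-c_\varepsilon W}$ of a matrix of rank at most $(3+\varepsilon/4)W$. Here $c_\varepsilon>0$ depends only on $\varepsilon$.

*Proof:* Let $I'$ and $I''$ be concentric with $I$, of lengths $(1+\varepsilon/50)|I|$ and $(1+\varepsilon/25)|I|$. We first count the Diracs in $I'$.

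Put $s=|I|\sqrt{\lambda/W}\ge1/K$ and $\zeta=(1-s)e^{j2\pi\theta}$. By (5), the harmonic function $\log|g|$ is $O(\lambda)$ on the disc of radius $s/2$ around $\zeta$. Thus $|g'/g|(\zeta)\le c\lambda/s$, and

$$\sum_k\frac{1-|\zeta|^2}{|u_k-\zeta|^2}=K-2\operatorname{Re}\frac{\zeta g'(\zeta)}{g(\zeta)}\le K\big(1+c\sqrt{\lambda/W}\big).$$

Integrate over $\theta\in I''$. Each Dirac of $I'$ contributes at least $1-c\varepsilon^{-1}\sqrt{\lambda/W}$. For large $m$, the arc $I'$ therefore contains at most $(1+\varepsilon/20)W$ Diracs. We keep their columns unchanged.

Let $z_0$ correspond to the midpoint of $I$. For $\theta\in I$ and $t_k\notin I'$, we have $|u_k-z_0|\ge1/K$ and $|z-z_0|\le\varrho|u_k-z_0|$, where $\varrho=\varrho(\varepsilon)<1$. Truncate the Taylor series at $z_0$ of $(z-u_k)^{-1}$ and $(z-u_k)^{-2}$ after $r=\lfloor\varepsilon W/20\rfloor$ terms. The truncated columns lie in the span of the $2r$ functions $z^i,wz^i$ with $i<r$. The total rank is at most $(3+\varepsilon/4)W$.

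The Frobenius error is $O_\varepsilon(K^3(r+1)\varrho^r)$. As $W\ge2^{m-2}\lambda$ and $K\le e^\lambda$, this is at most $e^{-c_\varepsilon W}$ for large $m$. ■

We now prove the theorem. With probability at least $1-\delta/2$, we have $\Delta\ge\delta/(4K^2)$. For large $m$, this event implies $1+\|\boldsymbol Q\|^2\le e^{2b_I}$ for all the arcs considered, and we also have $b_I\ge1$.

Fix an arc $I$ with $\mathcal V_I\neq\emptyset$, and write $b=b_I$, $\eta=e^{-k_0b}$ and

$$\boldsymbol H_l=\boldsymbol I+\eta^{-2}\sum_{i\le l,\ \theta_i\in I}\boldsymbol q_i^H\boldsymbol q_i.$$

Fix a dense sequence in $\mathcal V_I$. Let $\boldsymbol v_l$ be its first element with $\boldsymbol v^H\boldsymbol H_{l-1}\boldsymbol v<2$, or simply its first element if there is none. Call $l$ a *hit* if $\theta_l\in I$ and $|\boldsymbol q_l\boldsymbol v_l|\ge e^{-b}$. Given the past, a hit has probability at least $(1-\beta)|I|$.

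Suppose that $\Delta\ge\delta/(4K^2)$ and that $\|\boldsymbol Q\boldsymbol v\|_2<\eta$ for some $\boldsymbol v\in\mathcal V_I$. Then $\boldsymbol v_l^H\boldsymbol H_{l-1}\boldsymbol v_l<2$ at every step. The determinant never decreases, and at each hit the Cauchy–Schwarz inequality gives

$$\frac{\det\boldsymbol H_l}{\det\boldsymbol H_{l-1}}=1+\eta^{-2}\boldsymbol q_l\boldsymbol H_{l-1}^{-1}\boldsymbol q_l^H\ge\frac{e^{-2b}}{2\eta^2}\ge e^{(2k_0-3)b}.$$

For a short arc and large $m$, we have $e^{-c_\varepsilon W}\le\eta$. Lemma C.2 then yields

$$\log\det\boldsymbol H_L\le(3+\varepsilon/4)W\log(1+\eta^{-2}\|\boldsymbol Q\|^2)+1\le(3+\varepsilon/4)W(2k_0+3)b.$$

The same bound holds for the whole circle, where $W=K$ and the rank is at most $3K$. Comparing the last two displays, there are at most $(3+\varepsilon/2)W$ hits.

So few hits are unlikely. For a short arc, their number dominates a binomial variable of mean at least $(3+3\varepsilon/4)W$. Chernoff's bound gives probability at most $e^{-c\varepsilon^2W}$, and the sum over short arcs is at most $\delta/4$ for large $m$. For the whole circle there must be at least $\varepsilon K/2$ misses, whose expected number is at most $4\beta K$. This has probability at most $\delta/4$.

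By Lemma C.1, with probability at least $1-\delta$ we therefore have both $\Delta\ge\delta/(4K^2)$ and

$$s_{\min}(\boldsymbol Q)\ge\min_Ie^{-k_0b_I}\ge\Lambda^{-C}.$$

Proposition 1 gives (11). ■

## Appendix D
## Proof of Theorem 3

In the *relaxed model*, $\boldsymbol x,\boldsymbol t,\boldsymbol\theta$ are as in the slotted model, and all the $\psi_l,\varphi_k$ are independent and uniform on $[0,1)$. Set $w_l=e^{j4\pi\psi_l}$, $\omega_k=e^{j4\pi\varphi_k}$ and $\gamma_k=x_ke^{j\pi t_k-j2\pi\varphi_k}$. Then

$$\Phi_l=e^{j\pi\theta_l-j2\pi\psi_l}\,p(z_l,w_l). \tag{D.1}$$

Assume $2K\le L\le3K$ and put $d=3K-L$ and $S_0=\emptyset$. For a set $S$ of $d$ Diracs, let $\boldsymbol Q_S$ be the square matrix obtained by deleting the third column of each block $k\in S$. When $d=1$, let $\boldsymbol Q^{(l)}$ be $\boldsymbol Q$ with the extra row $\boldsymbol q(z_l,-w_l)$.

*Lemma D.1 (Jacobian and Multiplicity):* Fix $\boldsymbol\theta,\boldsymbol\psi$ and $\boldsymbol t_S=(t_k)_{k\in S}$, and view $\Phi$ as a function of the remaining $L$ parameters of the model. Its Jacobian has modulus at least $|\det\boldsymbol Q_S|$. It takes each value at most $K^{3K}$ times on the set where $\det\boldsymbol Q_S\ne0$.

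*Proof:* Let $\boldsymbol c_1,\boldsymbol c_2,\boldsymbol c_3$ be the columns of block $k$. Up to the unimodular row factors in (D.1), the derivatives in $x_k$, $\varphi_k$ and $t_k$ are

$$\frac{\gamma_k}{x_k}(\boldsymbol c_2-\omega_k\boldsymbol c_1),\qquad-j2\pi\gamma_k(\boldsymbol c_2+\omega_k\boldsymbol c_1),\qquad j\pi\gamma_k(\boldsymbol c_2-\omega_k\boldsymbol c_1)+j2\pi u_k\gamma_k\boldsymbol c_3.$$

The modulus of the Jacobian is thus $|\det\boldsymbol Q_S|\prod_k4\pi x_k\prod_{k\notin S}2\pi x_k$.

The $L$ complex numbers $\gamma_k$, $\gamma_k\omega_k$ and $(u_k)_{k\notin S}$ determine the parameters. After multiplication by $g(z_l)$, the equations $\Phi_l=y_l$ are polynomial of degree at most $K$ in these unknowns. Solutions with $\det\boldsymbol Q_S\ne0$ are nonsingular, so Bézout's theorem allows at most $K^L$ of them. ■

*Lemma D.2 (Determinants):* In the relaxed model, the following hold with probability at least $1-\delta$. All the $\theta_l$ and $t_k$ are $K^{-C}$-separated, and $|\det\boldsymbol Q_{S_d}|\ge K^{-CK}$. If $d=1$, the same bound holds for all the $\boldsymbol Q_{\{k\}}$ and $\boldsymbol Q^{(l)}$.

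*Proof:* Separation follows from a union bound.

The determinant of $\boldsymbol Q_S$ is affine in each $w_l$ and each $\omega_k$. Let $T_1=\{1,\dots,K\}$ and $T_2=\{K+1,\dots,L\}$. The coefficient of the monomial $\prod_{l\in T_2}w_l$ is the product of a Cauchy determinant on $T_1$ and a confluent Cauchy determinant on $T_2$. Each has modulus

$$\frac{\prod_{l<l'\in T_i}|z_l-z_{l'}|\ \prod_{k<k'}|u_k-u_{k'}|^{m_km_{k'}}}{\prod_{l\in T_i}\prod_k|z_l-u_k|^{m_k}}.$$

For $T_1$, all the $m_k$ equal 1. For $T_2$, $m_k=1$ on $S$ and $m_k=2$ elsewhere.

Let $g_S=\prod_{k\in S}(z-u_k)$. For $T_2$, the second product in the numerator equals

$$\prod_{k\notin S}|g'(u_k)|^2\prod_{k\in S}|g_S'(u_k)|^{1/2}\ge K^{-cK},$$

by Lemmas 1 and 2. The same lemmas and separation bound the denominator, which is $\prod_l|g^2/g_S|(z_l)$, by $K^{CK}$. The case of $T_1$ is the same with $S=\{1,\dots,K\}$. The variables $\log|z_l-z_{l'}|$ are centred and uncorrelated, with bounded variance. By Chebyshev's inequality, both Vandermonde products in $z$ are at least $e^{-CK}$ with probability at least $1-\delta/3$. The coefficient is then at least $K^{-CK}$ in modulus.

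For $\boldsymbol Q^{(l)}$, replace the two rows at $z_l$ by $\boldsymbol q(z_l,0)$ and $\partial_w\boldsymbol q(z_l,0)$, which halves the modulus of the determinant. Argue as before, with sets of sizes $K$ and $2K$ that meet exactly in $l$. Each can be chosen to differ from $T_1$ or $T_2$ by at most two elements. By separation, this changes the Vandermonde products by a factor at most $K^{CK}$.

Finally, $\mathbb E|a+bw|^{-1/2}\le c\max\{|a|,|b|\}^{-1/2}$ for $w$ uniform on the circle. By induction, a polynomial $P$ that is affine in each of at most $4K$ independent such variables satisfies $\mathbb E|P|^{-1/2}\le c^{4K}|a|^{-1/2}$ for each of its coefficients $a$. Markov's inequality and a union bound over at most $4K$ matrices finish the proof. ■

Under separation, the entries of $\boldsymbol Q$ and $\Phi$ and their first two derivatives are at most $K^C$. The bounds of Lemma D.2 therefore survive, up to a factor 2, a perturbation of all arguments by $K^{-C'K}$ with $C'$ large enough. They also imply $s_{\min}\ge K^{-CK}$ for the matrices concerned.

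When the error is below $1/(4K)$, the slots determine the matching. We may thus assume that estimates are labelled.

*Lemma D.3 (Relaxed Streams Cannot Be Located):* Let $d\ge1$, fix $\boldsymbol\theta,\boldsymbol\psi$, and draw $\boldsymbol\xi$ from the relaxed model. Call $\boldsymbol\xi$ *good* if its locations are at least $K^{-C}$ away from the $\theta_l$ and $|\det\boldsymbol Q_{S_d}|\ge K^{-CK}$. For every estimator based on $\Phi(\boldsymbol\xi)$, possibly randomised,

$$\mathbb P(\boldsymbol\xi\text{ is good and }\|\hat{\boldsymbol t}-\boldsymbol t\|_\infty\le\eta)\le K^{C'K}\eta^d,$$

where $C'$ depends only on $C$.

*Proof:* Condition on the estimator's randomness. On the event in question, the map $\boldsymbol\xi\mapsto(\Phi(\boldsymbol\xi),\boldsymbol t_{S_d})$ has Jacobian at least $K^{-CK}$ and multiplicity at most $K^{3K}$. Its image lies in

$$\{\|\boldsymbol y\|_\infty\le K^{C+2},\ \|\boldsymbol t_{S_d}-\hat{\boldsymbol t}_{S_d}(\boldsymbol y)\|_\infty\le\eta\},$$

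a set of volume at most $(2K^{C+2})^L(2\eta)^d$. The density of $\boldsymbol\xi$ is $(2K)^K$, and the area formula concludes. ■

To pass between the two models, define

$$[t|\varphi]:=\frac2N\big(\lfloor Nt/2\rfloor+\varphi\big). \tag{D.2}$$

For $\varphi\in[0,1)$, this point is within $2/N$ of $t$, and $N[t|\varphi]/2\equiv\varphi$ modulo 1. In the relaxed model, put $\theta_l^*=[\theta_l|\psi_l]$ and $t_k^*=[t_k|\varphi_k]$. The law of $(\boldsymbol\theta^*,\boldsymbol x,\boldsymbol t^*)$ is within $cK^2/N$ of the slotted law in total variation.

We now prove the theorem. If $L<2K$, add samples that the estimator ignores, so that $d=\min\{K,3K-L\}\ge(3K-L)/3$. Apply Lemma D.2 with $\delta/4$.

Under separation, the true samples of $(\boldsymbol x,\boldsymbol t^*)$ at $\boldsymbol\theta^*$ differ from $\Phi(\boldsymbol\xi)$ by at most $K^C/N$. Once the Gaussian noise is added, their laws differ by at most $K^C/(N\sigma)\le K^C\eta$ in total variation. An estimator for the slotted model can thus be run on $\boldsymbol\theta^*$ and $\Phi(\boldsymbol\xi)+\boldsymbol n$. If it finds $\boldsymbol t^*$ within $\eta$, it finds $\boldsymbol t$ within $3\eta$.

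By Lemma D.3, its success probability is at most $\delta/2+K^C\eta+K^{CK}(3\eta)^d$. This is at most $\delta$ when the constant in the definition of $\eta$ is large enough. ■

## Appendix E
## Proof of Theorem 4

Implied constants here may depend on $K$, $L$ and a small parameter $\kappa>0$. All streams have amplitudes in $[1,2]$ and one location per slot. With $e_k=x_ke^{-j\pi Nt_k}$,

$$f(\theta)=\operatorname{Im}\big(e^{j\pi N\theta}R_x(\theta)\big),\qquad R_x(\theta)=\sum_k\frac{e_k}{\sin\pi(\theta-t_k)}.$$

Let $T$ be a set of $2K$ sample indices. A stream is *regular on $T$* if its locations are at least $\kappa$ away from these samples and, with the denominators frozen, the real-linear map $\boldsymbol e\mapsto(f(\theta_l))_{l\in T}$ has $s_{\min}\ge\kappa$. It is *regular* if this holds for every $T$.

By Lemma D.2 with $L=2K$, and by (D.2), the true stream is regular and the samples are $\kappa$-separated, outside an event whose probability is small for small $\kappa$ and large $N$. We discard this event and let $\kappa\to0$ at the end.

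Cut the slots into intervals of length between $1/(4N)$ and $1/(2N)$. A *box* is the set of streams whose locations lie in a given product of such intervals. For two streams $x',x''$ in one box, both regular on $T$, and for large $N$,

$$\max_{l\in T}|f_{x'}(\theta_l)-f_{x''}(\theta_l)|\gtrsim\|\boldsymbol e'-\boldsymbol e''\|\asymp\|\boldsymbol x'-\boldsymbol x''\|+N\|\boldsymbol t'-\boldsymbol t''\|. \tag{E.1}$$

Indeed, the change in the denominators contributes only $O(\|\boldsymbol t'-\boldsymbol t''\|)$.

*Converse.* Suppose first that $N\sigma\to\infty$. For a fixed integer $i$, shifting $t_1$ by $4i/N$ leaves $\boldsymbol e$ unchanged. It moves the samples by $O(1/N)=o(\sigma)$ and the law of $t_1$ by $o(1)$. The disjoint events $|\hat t_1-t_1-4i/N|\le1/N$ therefore have asymptotically equal probabilities, which must tend to zero.

Now let $L<3K$. We may assume $\sigma\le1$, since an estimator can add noise itself. We may also restrict $\boldsymbol y$ to a bounded set, at an arbitrarily small cost in probability. Fix $\boldsymbol\theta$. For each $\boldsymbol y$, the estimate is correct only for streams in $O(1)$ boxes. By (E.1), the regular streams of a box whose samples lie within $r$ of $\boldsymbol y$ have prior mass $O(N^{-K}r^{2K})$. Integrating the Gaussian density, and then integrating over $\boldsymbol y$, bounds the success probability by $O(N^{-K}\sigma^{2K-L})$. This tends to zero.

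*Achievability.* For $L\ge3K$, apply Algorithm 1 to $3K$ of the samples. By Proposition 1, Lemma D.2 and (D.2), the error is $O(\sigma)$ in probability.

For $L<3K$, choose $\sigma\ll\sigma'\ll\sigma_N$ and return any regular stream whose samples are within $\sigma'$ of $\boldsymbol y$. The true stream $x$ qualifies with probability tending to one. We must exclude a regular stream $x'$ that matches its samples within $2\sigma'$ and has $\|\boldsymbol t-\boldsymbol t'\|_\infty>1/N$.

Put $R=R_x-R_{x'}$ and $r=\|\boldsymbol e-\boldsymbol e'\|+\|\boldsymbol t-\boldsymbol t'\|$. At distance at least $\kappa/2$ from the Diracs, $R$ and its derivative are $O(r)$. Multiplying $R$ by its $2K$ denominators gives, up to a unimodular factor, a polynomial $P(z)$ of degree less than $2K$. Evaluation at the $t_k$ shows that $\|\boldsymbol t-\boldsymbol t'\|=O(\|P\|_2)$. Evaluation midway between the slots then shows that $\|\boldsymbol e-\boldsymbol e'\|=O(\|P\|_2)$. By Lagrange interpolation, $|R(\theta_l)|\gtrsim r$ for all $l$ outside some set $T$ of $2K$ indices.

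There are $O(1)$ choices of $T$, so fix one and condition on $x$ and $(\theta_l)_{l\in T}$. In each box choose, if possible, a representative that is regular on $T$ and matches $x$ on $T$ within $2\sigma'$. By (E.1), replacing $x'$ by its representative changes $R$ at the samples, and $r$, by $O(\sigma')=o(r)$. For that representative, every $\theta_l$ with $l\notin T$ must therefore be at least $\kappa/2$ away from the Diracs and satisfy

$$|R(\theta_l)|\gtrsim r,\qquad\big|\sin\big(\pi N\theta_l+\arg R(\theta_l)\big)\big|=O(\sigma'/r).$$

Within $1/N$ of such a point, the phase has derivative $\pi N+O(1)$. Each of these $L-2K$ independent events thus has probability $O(\sigma'/r)$.

If the box has offset $\boldsymbol i\in\mathbb Z^K$ from the true one, then $r\gtrsim(1+\|\boldsymbol i\|)/N$. Since $L-2K<K$, the failure probability is at most a constant times

$$\sum_{\|\boldsymbol i\|=O(N)}\left(\frac{N\sigma'}{1+\|\boldsymbol i\|}\right)^{L-2K}=O\big(N^K\sigma'^{\,L-2K}\big),$$

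which tends to zero. ■

## Appendix F
## Proof of Theorem 5

Apply Lemma D.2 with failure probability $\delta/20$. The constants $C$ below do not depend on $\nu$ or $\nu'$. We choose $\nu$ so large that all the factors $K^{CK}$ are at most $N^{1/200}$, and we choose $\nu'$ afterwards. By (D.2), for large $K$ the conclusions of Lemma D.2 hold with probability at least $1-\delta/10$ also when $\boldsymbol\psi$ is tied to $\boldsymbol\theta$, whether or not $\boldsymbol\varphi$ is tied to $\boldsymbol t$.

### Part 1

Proposition 1 gives error at most $K^{CK}\sigma\le N^{-1/2}$. Its proof tolerates an additive error $\sigma$ in the minimisation. The singular vector and the roots are therefore needed only to polynomially many bits, which takes polynomial time.

### Part 2

Return any stream of the slotted model that is good in the sense of Lemma D.3 and whose samples are within $K\sigma$ of $\boldsymbol y$ in each coordinate. The true stream $\boldsymbol\xi$ qualifies with probability at least $1-\delta/10-o(1)$. Any qualifying competitor $\boldsymbol\xi'$ then satisfies

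$$|\Phi_l(\boldsymbol\xi)-\Phi_l(\boldsymbol\xi')|=\big|\operatorname{Im}\big(e^{j2\pi\psi_l}R_{\boldsymbol\xi'}(\theta_l)\big)\big|\le2K\sigma, \tag{F.1}$$

where

$$R_{\boldsymbol\xi'}(\theta)=\sum_k\left[\frac{x_ke^{-j2\pi\varphi_k}}{\sin\pi(\theta-t_k)}-\frac{x'_ke^{-j2\pi\varphi'_k}}{\sin\pi(\theta-t'_k)}\right].$$

*Case 1: $|R_{\boldsymbol\xi'}(\theta_l)|\le N^{-3/4}$ for some $l$.* The two streams then also agree within $N^{-3/4}$ at the virtual sample $(\theta_l,\psi_l+\frac14)$, whose row is $\boldsymbol q(z_l,-w_l)$. View the $3K$ samples of $\boldsymbol\xi'$ as noisy samples of $\boldsymbol\xi$. The annihilating polynomial of $\boldsymbol\xi'$ has zero residual on them. Proposition 1, applied with $\boldsymbol Q^{(l)}$, gives $\|\boldsymbol t-\boldsymbol t'\|_\infty\le K^{CK}N^{-3/4}\le N^{-1/2}$, as required.

*Case 2: all these moduli exceed $N^{-3/4}$.* We show that such a competitor exists with probability $o(1)$. Condition on $\boldsymbol\xi$ and on the points $\bar\theta_l=[\theta_l|0]$, which we may assume separated from the true Diracs. Apart from an event of probability $O(K/N)$, the $\psi_l$ are then independent and uniform, and $\theta_l=\bar\theta_l+2\psi_l/N$.

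For a relaxed stream $\boldsymbol\xi'$, put $\rho_l(\boldsymbol\xi')=|R_{\boldsymbol\xi'}(\bar\theta_l)|$. Define $\psi_l^*(\boldsymbol\xi')$ modulo $\frac12$ by requiring that $e^{j2\pi\psi_l^*}R_{\boldsymbol\xi'}(\bar\theta_l)$ be real.

Partition the relaxed parameter space into boxes with sides between $1/(2N)$ and $1/N$. Call a box *admissible* if, throughout it:

- the locations are at least $K^{-C}$ away from the $\bar\theta_l$;
- every $\rho_l$ is at least $N^{-3/4}/2$;
- $|\det\boldsymbol Q_{S_1}|\ge K^{-CK}$ for the sampling data $(\bar{\boldsymbol\theta},\boldsymbol\psi^*(\boldsymbol\xi'))$.

Admissibility does not depend on $\boldsymbol\psi$. The box of a Case 2 competitor is admissible. Indeed, $R$ changes by at most $K^C/N$ across the box and between $\theta_l$ and $\bar\theta_l$. By (F.1), $\psi_l^*$ is thus within $K^CN^{-1/4}$ of $\psi_l$ modulo $\frac12$, and the determinant bound persists.

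Consider an admissible box. Its genuine streams are parametrised by $(\boldsymbol x',\boldsymbol\varphi')$. Their signals near the $\bar\theta_l$ are therefore approximated within $\sigma$ by those of at most $(K^C/(N\sigma))^{2K}$ fixed genuine streams of the box. For each fixed stream, the phase in (F.1) has derivative $2\pi+o(1)$ in $\psi_l$. It therefore matches sample $l$ within $3K\sigma$ with probability at most $cK\sigma/\rho_l$, independently over $l$.

The product $\prod_l\rho_l$ is constant on the box up to a factor 2. Summing over the admissible boxes, whose union we call $\mathcal A$, gives

$$\mathbb P(\text{Case 2})\le K^{CK}N^K\sigma^{K-1}\int_{\mathcal A}\frac{d\boldsymbol\xi'}{\prod_l\rho_l(\boldsymbol\xi')}. \tag{F.2}$$

To bound the integral, fix $\boldsymbol t'_{S_1}$ and consider $\boldsymbol\psi^*$ as a function of the other $L$ parameters. It solves $\Phi(\boldsymbol\xi')=\Phi(\boldsymbol\xi)$ for the sampling data $(\bar{\boldsymbol\theta},\boldsymbol\psi^*)$. By implicit differentiation, its Jacobian is, up to sign, that of $\Phi$ divided by $\prod_l2\pi\rho_l$. By Lemma D.1, its multiplicity on $\mathcal A$ is at most $K^{3K}$. The area formula therefore bounds the integral by $K^{CK}$.

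The right-hand side of (F.2) is thus at most $K^{CK}N\,K^{-\nu'(K-1)}$. This tends to zero when $\nu'>\nu+C+1$.

### Part 3

Suppose that an algorithm succeeds with probability at least $\delta$. We use it to build an LWE test, with $K=n^2$. Real numbers are drawn and computed to polynomially many bits, which changes the law of the algorithm's input by $o(1)$.

*Step 1: One-dimensional form.* Given $(\boldsymbol A,\boldsymbol B)$ with entries in $\{0,\dots,q-1\}$, draw uniform $U_k,U_k'\in[0,1)$ and set

$$a_k=\sum_{i=1}^nA_{ki}q^{-i}+q^{-n}U_k,\qquad b_k=\frac{B_k+U_k'}q.$$

The vector $\boldsymbol a$ is uniform on $[0,1)^K$. In the uniform case, so is $\boldsymbol b$, independently of $\boldsymbol a$.

In the LWE case, let $Z=\sum_is_iq^{i-1}$, an integer independent of $\boldsymbol a$. Modulo 1, $q^{i-1}a_k$ is within $1/q$ of $A_{ki}/q$. With probability $1-o(1)$ we therefore have

$$b_k\equiv Za_k+\tilde e_k\pmod 1,\qquad|\tilde e_k|\le K^2/q,\qquad|Z|\le K^2q^n\le N^{0.01}. \tag{F.3}$$

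We take for $q$ a prime of order $K^{\nu'+C}$, with $C$ large.

*Step 2: The instance.* Draw $\boldsymbol\theta$ uniformly, set $\boldsymbol\psi=N\boldsymbol\theta/2$, and draw a relaxed stream $(\boldsymbol x^0,\boldsymbol\varphi,\boldsymbol t^0)$. Cut each slot, and the phase interval $[0,1)$, into $\lceil\sqrt N\rceil$ equal cells. Let $\bar{\boldsymbol t}$ and $\bar{\boldsymbol\varphi}$ be the centres of the cells containing $\boldsymbol t^0$ and $\boldsymbol\varphi$.

The derivative of $\Phi$ at $(\boldsymbol 1,\bar{\boldsymbol\varphi},\bar{\boldsymbol t})$ has size $(3K-1)\times3K$. Its signed maximal minors form a null vector $\boldsymbol v=(\boldsymbol v^x,\boldsymbol v^\varphi,\boldsymbol v^t)$. Let $\mathcal G$ be the event that the $\bar t_k$ are at least $K^{-C}$ away from the $\theta_l$ and that all $|v_k^t|\ge K^{-CK}$. It depends only on $\boldsymbol\theta$ and the cells. By Lemmas D.1 and D.2, it has probability at least $1-\delta/10$. The test rejects if $\mathcal G$ fails.

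On $\mathcal G$ we also have $\|\boldsymbol v\|_2\le K^{CK}$. Put $\tau=N^{-3/4}$ and

$$\Gamma_k=\tau\big(Nv_k^t/2-v_k^\varphi\big),\qquad\text{so that}\quad N^{0.2}\le|\Gamma_k|\le N^{0.27}.$$

Encode $\boldsymbol a$ in the amplitudes and $\boldsymbol b$ in the locations, by setting

$$\frac{\Gamma_k}{x_k}=\left\lfloor\frac{\Gamma_k}{x_k^0}\right\rfloor+a_k,\qquad t_k=[t_k^0|\varphi_k]-\frac{2b_k}N. \tag{F.4}$$

Run the algorithm on $\boldsymbol\theta$ and $\boldsymbol y=\Phi(\boldsymbol x,\boldsymbol\varphi,\boldsymbol t)+\boldsymbol n$. Accept if its output is within $2N^{-1/100}$ of $\boldsymbol t$.

The density of $1/x_k^0$ has bounded variation. Given $\Gamma_k$, the law of $x_k$ is therefore within $O(N^{-0.2})$ of the uniform law on $[1,2]$ in total variation.

*Step 3: The uniform case.* Here $\boldsymbol b$ makes $\boldsymbol t$ uniform on the slots and independent of $\boldsymbol\varphi$, up to $o(1)$ in total variation. Thus $(\boldsymbol x,\boldsymbol\varphi,\boldsymbol t)$ may be replaced by a stream of the relaxed model. By Lemma D.3, the test accepts with probability at most

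$$\delta/10+K^{CK}N^{-1/100}+o(1)=\delta/10+o(1).$$

*Step 4: The LWE case.* We show that the same data come, up to $o(1)$ in total variation, from a genuine stream close to $(\boldsymbol x,\boldsymbol t)$. Define

$$x_k'=x_k+Z\tau v_k^x,\qquad\varphi_k'=\varphi_k+\frac{Z\tau v_k^\varphi}{x_k},\qquad t_k'=t_k+\frac{Z\tau v_k^t}{x_k}+\frac{2\tilde e_k}N.$$

All three displacements are at most $N^{-0.7}$. By (F.3) and (F.4), $m_k:=Z\Gamma_k/x_k-b_k+\tilde e_k$ is an integer, of modulus at most $N^{0.3}$. Moreover

$$Nt_k'/2=\lfloor Nt_k^0/2\rfloor+m_k+\varphi_k'. \tag{F.5}$$

Hence $\Phi(\boldsymbol x',\boldsymbol\varphi',\boldsymbol t')$ is the vector of true samples of the stream $(\boldsymbol x',\boldsymbol t')$.

The derivatives of $\Phi$ in $\varphi_k$ and $t_k$ are proportional to $x_k$. Apart from the term in $\tilde{\boldsymbol e}$, the first-order change of $\Phi$ is therefore $Z\tau\,D\Phi(\boldsymbol 1,\boldsymbol\varphi,\boldsymbol t)\boldsymbol v$. This expression vanishes at the cell centres, which are within $O(N^{-1/2})$. Taylor's formula gives

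$$\|\Phi(\boldsymbol x',\boldsymbol\varphi',\boldsymbol t')-\Phi(\boldsymbol x,\boldsymbol\varphi,\boldsymbol t)\|_2\le K^C\left(N^{-1.2}+\frac1{qN}\right)=o(\sigma).$$

The Gaussian noise hides this difference, up to $o(1)$ in total variation.

It remains to check the law of $(\boldsymbol x',\boldsymbol t')$. Condition on $\boldsymbol\theta$, the cells, $\boldsymbol x$ and all the variables of Step 1. Then $\lfloor Nt_k^0/2\rfloor$ is uniform, apart from its two extreme values, on $\asymp\sqrt N/K$ consecutive integers. Independently, $\varphi_k$ is uniform on an interval of length $\asymp N^{-1/2}$. In (F.5), these two variables are shifted by fixed amounts, at most $N^{0.3}$ and $N^{-0.7}$ respectively. So $\boldsymbol t'$ may be replaced by $([t_k^0|\varphi_k])_k$ at a cost $o(1)$ in total variation.

Given $\boldsymbol\theta$, the cells and $Z$, the latter vector is independent of $\boldsymbol x$. Under the same conditioning, $\boldsymbol x'$ is a small fixed translate of $\boldsymbol x$, and hence nearly uniform on $[1,2]^K$. Thus, outside an event of probability $\delta/10+o(1)$, the data can be coupled with an instance of the slotted model whose locations are $\boldsymbol t'$.

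Since $\|\boldsymbol t'-\boldsymbol t\|_\infty\le N^{-0.7}$, the test accepts with probability at least $\delta-\delta/10-o(1)$. Its advantage exceeds $\delta/2$ for large $n$, which contradicts the LWE assumption. ■
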